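# A short proof of a strong convergence theorem for equilibrium problems and a family of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thanh proved that a hybrid extragradient scheme in a real Hilbert space converges strongly to the nearest common solution of an equilibrium problem and the fixed point problems of an arbitrary family of nonexpansive mappings. The bifunction is pseudomonotone, Lipschitz-type continuous, upper semicontinuous, and convex and subdifferentiable in its second variable. A common solution is assumed to exist, and the parameters are suitably bounded. We give a short, self-contained proof of the full theorem from one elementary lemma, the three-point inequality. A single estimate shows both that the scheme retains every common solution and that its limit solves the equilibrium problem. No subdifferential calculus, weak convergence or prior knowledge of the structure of the solution set is used.

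**MSC:** 47H09; 65K15; 90C33

**Keywords:** equilibrium problems; nonexpansive mappings; extragradient method; shrinking projection; three-point inequality

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $\mathrm{Pr}_K x$ denotes the point of a set $K$ nearest to $x$, when there is exactly one. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. A function $g:K\to\mathbb R$ is *subdifferentiable* on $K$ if for each $v\in K$ there is $w\in\mathcal H$ with $g(u)\ge g(v)+\langle w,u-v\rangle$ for all $u\in K$.

Given $f:C\times C\to\mathbb R$ and nonexpansive mappings $T_i:C\to C$, indexed by any nonempty set $\Gamma$, put

$$\mathrm{Sol}(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad F=\{x\in C:T_ix=x\ \ \forall i\in\Gamma\}.$$

The problem is to find a point of $S=F\cap\mathrm{Sol}(f,C)$ under the following assumptions, taken from Thanh [1].

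- $(A_1)$ $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$.
- $(A_2)$ There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.$$
- $(A_3)$ $f(\cdot,y)$ is upper semicontinuous on $C$ for each $y\in C$.
- $(A_4)$ $f(x,\cdot)$ is convex and subdifferentiable on $C$ for each $x\in C$.
- $(A_5)$ $S\ne\emptyset$.

In [1], $(A_3)$ is stated as upper semicontinuity of $f$. This implies the form above, whether it is read jointly or in the first variable, and in the norm or the weak topology.

Thanh's scheme joins two methods. The first is the extragradient step of Quoc, Muu and Nguyen [2] and Anh [3]:

$$\begin{cases}y^n=\operatorname{argmin}\{\lambda_nf(x^n,y)+\frac12\|y-x^n\|^2:y\in C\},\\ z^n=\operatorname{argmin}\{\lambda_nf(y^n,z)+\frac12\|z-x^n\|^2:z\in C\}.\end{cases}\tag{1.1}$$

The second is the shrinking projection method of Takahashi, Takeuchi and Kubota [4], in the version of Zhou [5], which projects a starting point $x^0$ onto decreasing closed convex sets. Kimura and Takahashi [6] shortened the analysis of shrinking projections by invoking Tsukada's theorem [7] on projections onto Mosco convergent sets. Schemes related to Thanh's were studied by Hieu, Muu and Anh [8] and by Dinh and Kim [9], for finitely many mappings and jointly weakly continuous bifunctions. We know of no proof of Thanh's theorem itself other than that in [1].

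The proofs in [1, 8, 9] all use three separate facts about the equilibrium problem:

1. An estimate of $\|z^n-p\|$ for solutions $p$, quoted from [3].
2. An optimality inequality for $y^n$, used to show that the limit is a solution. It is derived with subgradients and normal cones in [1, 8] and quoted in [9]. Passing to the limit in it requires $\liminf_n f(x^n,y^n)\ge0$. This follows from joint continuity in [8, 9], but needs a further argument under upper semicontinuity alone.
3. Closedness and convexity of the solution set, quoted or tacitly used to define $\mathrm{Pr}_Sx^0$.

The approach of [6] concerns the projections only and leaves these three in place. In this paper we replace the first two by one inequality, (2.1), which we prove in full, and we dispense with the third. The lemma that gives (2.1) also gives the convergence of the projections, so Tsukada's theorem is not needed either.

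The simplification lies in this arrangement, and the individual devices are known. Lemma 1.1 below is classical (see Chen and Teboulle [10]). Adding two proximal inequalities while keeping the test point free is familiar from Nemirovski's prox-method [11], and (2.1) is implicit in the computations of [2, 3]. Khatibzadeh and Mohebbi [12] treat (1.1) without subgradients in Hadamard spaces. Step 2 below condenses a computation from [1, 5]. In Step 3, the Cauchy argument is that of [1], and testing the constraints at the limit point follows [6].

We shall use the identity

$$\|(1-t)v+tu\|^2=(1-t)\|v\|^2+t\|u\|^2-t(1-t)\|u-v\|^2\tag{1.2}$$

and the following lemma.

**Lemma 1.1** (Three-point inequality) *Let $K\subseteq\mathcal H$ be nonempty, closed and convex, let $g:K\to\mathbb R$ be convex and subdifferentiable on $K$, and let $x\in\mathcal H$. Then $h=g+\|\cdot-x\|^2$ has a unique minimizer $v$ on $K$, and*

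$$h(v)+\|u-v\|^2\le h(u)\quad\forall u\in K.$$

*Proof* Since $g$ is supported at each point by a continuous affine function, $h$ is lower semicontinuous and $m=\inf_Kh$ is finite. For $u,v\in K$ and $0<t<1$, convexity of $g$ and (1.2) give

$$m\le h((1-t)v+tu)\le(1-t)h(v)+th(u)-t(1-t)\|u-v\|^2.$$

The case $t=\frac12$ shows that a minimizing sequence is Cauchy, and its limit $v\in K$ satisfies $h(v)=m$. For this $v$ the display gives $h(v)+(1-t)\|u-v\|^2\le h(u)$. Letting $t\to0$ proves the inequality, which implies uniqueness. □

## 2 Convergence theorems

The following is Theorem 2.1 of [1]. We correct the misprint $f(y^n,y)$ in the definition of $z^n$ there, and we make explicit the convention $\alpha_{n,i}\in[0,1]$, which ensures $y^{n,i}\in C$. The additional hypothesis $\limsup_n\alpha_{n,i}<1$ of [1] is not needed.

**Theorem 2.1** *Let $\{T_i\}_{i\in\Gamma}$ be nonexpansive mappings of $C$ into itself, and assume $(A_1)$–$(A_5)$. Put $L=\max\{2c_1,2c_2\}$, and let*

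$$\{\lambda_n\}\subset[a,b]\subset(0,1/L),\qquad \alpha_{n,i}\in[0,1],\qquad\liminf_{n\to\infty}\alpha_{n,i}>0\quad\forall i\in\Gamma.$$

*Choose $x^0\in\mathcal H$, set $C_{1,i}=D_{1,i}=C$, and for $n\ge1$ define*

$$\begin{cases}
C_n=\bigcap_{i\in\Gamma}C_{n,i},\quad D_n=\bigcap_{i\in\Gamma}D_{n,i},\quad x^n=\mathrm{Pr}_{C_n\cap D_n}x^0,\\
y^n,\ z^n\ \text{as in (1.1)},\\
y^{n,i}=(1-\alpha_{n,i})z^n+\alpha_{n,i}T_iz^n,\\
C_{n+1,i}=\{z\in C_{n,i}:\alpha_{n,i}(1-2\alpha_{n,i})\|z^n-T_iz^n\|^2\le\langle z^n-z,\,y^{n,i}-T_iy^{n,i}\rangle\},\\
D_{n+1,i}=\{z\in D_{n,i}:\|y^{n,i}-z\|\le\|x^n-z\|\}.
\end{cases}$$

*Then the scheme is well defined, $\mathrm{Pr}_Sx^0$ exists, and $\{x^n\}$, $\{y^n\}$, $\{z^n\}$ all converge strongly to it.*

*Proof* Write

$$K_n=C_n\cap D_n,\qquad r_n=\|x^n-y^n\|^2+\|y^n-z^n\|^2,\qquad\delta=1-bL>0.$$

**Step 1.** *If $x^n\in C$ is defined, then so are $y^n$ and $z^n$, and*

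$$\|z^n-u\|^2+\delta r_n\le\|x^n-u\|^2+2\lambda_nf(y^n,u)\quad\forall u\in C.\tag{2.1}$$

Apply Lemma 1.1 on $C$ with $x=x^n$, first to $g=2\lambda_nf(x^n,\cdot)$ and then to $g=2\lambda_nf(y^n,\cdot)$. Both minimizers exist, and the test points $z^n$ and $u$, respectively, give

$$\begin{aligned}
2\lambda_nf(x^n,y^n)+r_n&\le2\lambda_nf(x^n,z^n)+\|z^n-x^n\|^2,\\
2\lambda_nf(y^n,z^n)+\|z^n-x^n\|^2+\|z^n-u\|^2&\le2\lambda_nf(y^n,u)+\|x^n-u\|^2.
\end{aligned}$$

Their sum yields (2.1), because $2\lambda_n[f(x^n,y^n)+f(y^n,z^n)-f(x^n,z^n)]\ge-bLr_n$ by $(A_2)$.

**Step 2.** *Each $K_n$ is closed and convex and contains $S$. Hence the scheme is well defined.*

This holds for $K_1=C$. Suppose it holds for $K_n$, so that $x^n$ exists by $(A_5)$ and Lemma 1.1 with $g=0$. The inequalities defining $C_{n+1,i}$ and, after squaring, $D_{n+1,i}$ are continuous and affine in $z$. Thus $K_{n+1}$ is closed and convex, and it remains to check both inequalities at $z=p\in S$.

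We have $f(y^n,p)\le0$ by $(A_1)$, and $\|y^{n,i}-p\|\le\|z^n-p\|$ because $T_i$ is nonexpansive and fixes $p$. So (2.1) gives

$$\|y^{n,i}-p\|^2+\delta r_n\le\|x^n-p\|^2,\tag{2.2}$$

and $p\in D_{n+1,i}$.

Next put $\alpha=\alpha_{n,i}$, $d=z^n-T_iz^n$ and $e=y^{n,i}-T_iy^{n,i}$, so that $z^n-y^{n,i}=\alpha d$. Nonexpansiveness gives $\|e-d\|\le2\alpha\|d\|$ and

$$\langle y^{n,i}-p,e\rangle=\|y^{n,i}-p\|^2-\langle y^{n,i}-p,\,T_iy^{n,i}-p\rangle\ge0.$$

Therefore

$$\langle z^n-p,e\rangle\ge\alpha\langle d,e\rangle=\alpha\|d\|^2+\alpha\langle d,e-d\rangle\ge\alpha(1-2\alpha)\|d\|^2,$$

and $p\in C_{n+1,i}$.

**Step 3.** *The sequences $\{x^n\}$, $\{y^n\}$, $\{z^n\}$ and $\{y^{n,i}\}$ have a common limit $q\in C$.*

Lemma 1.1 with $g=0$ gives

$$\|u-x^n\|^2\le\|u-x^0\|^2-\|x^n-x^0\|^2\quad\forall u\in K_n.\tag{2.3}$$

Taking $u\in S$ shows that the numbers $\|x^n-x^0\|^2$ are bounded. Taking $u=x^m\in K_m\subseteq K_n$, for $m\ge n$, shows that they are nondecreasing, hence convergent, and then that $\{x^n\}$ is Cauchy.

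Its limit $q$ lies in every $K_n$, as these sets are closed and decreasing. In particular $q\in D_{n+1,i}$, so $\|y^{n,i}-q\|\le\|x^n-q\|\to0$ for each $i$. Now (2.2), with any fixed $i$ and $p$, forces $r_n\to0$. Thus $y^n\to q$ and $z^n\to q$.

**Step 4.** *The limit is $q=\mathrm{Pr}_Sx^0$.*

For each $i$ we have $\alpha_{n,i}\|z^n-T_iz^n\|=\|z^n-y^{n,i}\|\to0$. Since $\liminf_n\alpha_{n,i}>0$ and $T_i$ is continuous, $T_iq=q$. For each $u\in C$, $(A_3)$, (2.1) and $\lambda_n\ge a$ give

$$f(q,u)\ge\limsup_{n\to\infty}f(y^n,u)\ge\lim_{n\to\infty}\frac{\|z^n-u\|^2-\|x^n-u\|^2}{2\lambda_n}=0.$$

Hence $q\in S$. Finally, letting $n\to\infty$ in (2.3) gives $\|q-x^0\|^2+\|u-q\|^2\le\|u-x^0\|^2$ for all $u\in S$. So $q$ is the unique point of $S$ nearest to $x^0$. □

The formula for $C_{n+1,i}$ entered only in Step 2. The second theorem of [1] therefore follows as well.

**Theorem 2.2** *Under the hypotheses of Theorem 2.1, its conclusions remain true if the sets $C_{n+1,i}$ are replaced by*

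$$C_{n+1,i}=\{z\in C_{n,i}:\|y^{n,i}-z\|^2\le\|z^n-z\|^2-\alpha_{n,i}(1-\alpha_{n,i})\|z^n-T_iz^n\|^2\}.$$

*Proof* The new inequality is continuous and affine in $z$. It holds at each $p\in S$: apply (1.2) with $t=\alpha_{n,i}$, $v=z^n-p$ and $u=T_iz^n-p$, and use $\|u\|\le\|v\|$. So Step 2 remains valid, and the other steps are unchanged. □
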